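# The energy cost of multilevel control with many equally spaced levels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the energy lost when the minimal $L^2$ null control of a linear system with scalar input is replaced by the multilevel control obtained by duality, with $M$ levels at equal distance $h$. We let $M\to\infty$ and allow the dimension $N$ to grow. We assume that the $L^2$ controls stay uniformly inside the range of the levels and converge locally in $C^1$ to a profile whose derivative is nonzero almost everywhere. The loss per unit time then lies asymptotically between $h^2/12$ and $h^2/6$. For systems with spectral radius $o(M)$, and for the oscillators that describe the modulation of consecutive harmonics, we determine the transition between these two values. It occurs when $N$ is comparable to $M$. Under a non-resonance condition, the loss has density $\frac{h^2}{6}\big(1-\frac1{(n+1)(n+2)}\big)$ for an explicit integer $n=n(t)$, and the control has a closed form up to $o(h)$ in $L^2$. As an application, we find the asymptotically least distortion of a multilevel waveform whose first harmonics are eliminated.

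## 1. Introduction

This paper is concerned with multilevel controls, that is, step functions with values in a prescribed finite set which drive a linear system to rest. Biccari and Zuazua [3] construct them by minimizing a dual functional in which the usual parabola is replaced by a piece-wise linear interpolant. Their Theorem 4.1 asserts that, for a fixed system, these controls approach the minimal $L^2$ control as the number $M$ of levels increases. It gives no rate and does not address the dimension $N$ of the system.

We ask how much energy is lost by using $M$ levels, and whether this loss depends on $N$. The question is natural in selective harmonic modulation [2, 4], the application behind [3]. There, $N$ counts the prescribed Fourier coefficients and the loss measures the total harmonic distortion.

Two constants are classical for levels at distance $h$. Rounding a signal to the nearest level gives a mean square error close to $h^2/12$ (Bennett [1]). Reproducing its local averages with the two neighbouring levels gives $h^2/6$. The second mechanism underlies dual quantization [10] and the distortion formulas for pulse-width modulation at high switching frequency [6, 11]. Neither computation optimizes under finitely many exact constraints. For given levels and harmonics, the optimum can be approximated by linear programming (Mohan and Bhikkaji [9]). To our knowledge, its asymptotic behavior as both numbers grow has not been determined.

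We assume that the $L^2$ controls stay uniformly inside the range of the levels and converge locally in $C^1$ to a profile $f$ with $f'\ne0$ a.e. We first show that the two classical constants bound the asymptotic loss for every dynamics. We then compute the exact limit for slow and for harmonic dynamics, under a non-resonance condition. The local cost does not pass continuously from one constant to the other. It takes only the values
$$\frac1{12},\quad\frac5{36},\quad\frac{11}{72},\quad\dots,\quad e_n:=\frac16\Big(1-\frac1{(n+1)(n+2)}\Big),\quad\dots$$
The index $n$ is the integer part of the ratio between a local bandwidth of the adjoint system and the rate at which the $L^2$ control crosses the levels.

The proof uses the convex relaxation of [2, 4, 9], which is also the basis of multi-bang control [5]. As in homogenization, we reduce the problem to a periodic one. We solve the latter explicitly and certify optimality by trigonometric interpolation of a sawtooth. This type of certificate comes from the Markov moment problem [8] and the theory of extremal trigonometric polynomials [13].

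Section 2 sets up the problem and states the results, and Section 3 contains their proofs. In Section 4 we draw consequences for the number of switches and for harmonic elimination. Section 5 lists open problems, and Appendix A contains four technical lemmas.

## 2. Problem formulation and main results

Fix $T>0$ and write $\|\cdot\|_p$ for the norm of $L^p(0,T)$. Let $A\in\mathbb R^{N\times N}$ and $B\in\mathbb R^N$ satisfy the Kalman rank condition. We consider the system and its adjoint,
$$x'=Ax+Bu,\quad x(0)=x_0,\qquad\qquad -p'=A^\top p,\quad p(T)=p_T .$$
The observations $B^\top p$ form an $N$-dimensional space $V\subset L^2(0,T)$ of analytic functions. A function $u$ is a *null control*, meaning that $x(T)=0$, if and only if
$$\int_0^Tu\,B^\top p\,dt+\langle x_0,p(0)\rangle=0\quad\text{for all }p_T\in\mathbb R^N .$$
Exactly one null control $u_2$ belongs to $V$, and it has minimal $L^2$ norm. Therefore
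$$u\text{ is a null control}\iff u-u_2\in V^\perp. \tag{2.1}$$

We use the $M\ge2$ levels
$$\mathcal R=\{-1,-1+h,\dots,1\},\qquad h=\frac2{M-1}.$$
Following [3], let $\mathcal L$ be the piece-wise linear interpolant of $y^2/2$ at the points $\rho\pm h/2$, $\rho\in\mathcal R$, extended linearly to $\mathbb R$. Thus
$$\mathcal L(y)=\max_{\rho\in\mathcal R}\Big(\rho y-\frac{\rho^2}2\Big)+\frac{h^2}8,$$
and $\partial\mathcal L(y)$ is the convex hull of the levels nearest to $y$. The dual functional of [3] is
$$J_{ml}(p_T)=\int_0^T\mathcal L(B^\top p)\,dt+\langle x_0,p(0)\rangle .$$
We need the following form of the duality in [3]. Since $J_{ml}$ need not be strictly convex and $B^\top p$ may be constant, we include a proof.

**Proposition 2.1.** *Assume that $\|u_2\|_\infty<1$ and $\inf_{c\in\mathbb R}\|u_2-c\|_2>h\sqrt T$. Then $J_{ml}$ has a minimizer, and all minimizers define the same function $u_{ml}=\mathcal L'(B^\top p)$ a.e. This function is a null control with finitely many switches, all between consecutive levels. It is the unique $\mathcal R$-valued null control of minimal $L^2$ norm. Moreover,*
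$$\mathcal E:=\|u_{ml}\|_2^2-\|u_2\|_2^2=\|u_{ml}-u_2\|_2^2\le Th^2/4 .$$

We call $\mathcal E$ the *excess energy*. From now on all limits are taken as $M\to\infty$, possibly along a subsequence. The data $N,A,B,x_0$ may depend on $M$, although we do not display this dependence. Our standing assumption is
$$\limsup\|u_2\|_\infty<1,\qquad u_2\to f\ \text{ in }C^1_{loc}(0,T),\qquad f'\ne0\ \text{ a.e.} \tag{H0}$$
Under (H0), Proposition 2.1 applies for all large $M$.

**Theorem 2.2.** *For every family of controllable systems satisfying* (H0),
$$\frac T{12}\le\liminf\frac{\mathcal E}{h^2}\le\limsup\frac{\mathcal E}{h^2}\le\frac T6 .$$
*If in addition $Nh\to0$, $u_2\to f$ in $C^2_{loc}(0,T)$ and $f''\neq0$ a.e., then $\mathcal E/h^2\to T/12$.*

To describe the transition between the two constants, we assume that $Nh\to\kappa\in[0,\infty]$ and distinguish two classes of dynamics. To each we attach a *bandwidth* $\lambda(t)$.

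**Case 1: slow dynamics.** The spectral radius $\varrho(A)$ satisfies
$$h\,\varrho(A)\to0,\qquad\text{and we set}\quad\lambda(t)=\frac{\kappa}{2\pi\sqrt{t(T-t)}} . \tag{H1}$$
This covers a fixed system, chains of integrators, and all families with $\|A\|$ bounded. No stability is required.

**Case 2: harmonic dynamics.** Here $N=2m+1$ and
$$\operatorname{spec}A=\{2\pi il/T:\ l\in\mathbb Z,\ |l|\le m\},\qquad\text{and we set}\quad\lambda(t)=\frac{\kappa}{2T}. \tag{H2}$$
The space $V$ consists of the $T$-periodic trigonometric polynomials of degree at most $m$. Controlling the system amounts to prescribing the Fourier coefficients of $u$ up to order $m$.

Finally, we put
$$\theta(t)=\frac{u_2(t)+1}h,\qquad U_n(x)=\lfloor(n+2)x\rfloor-\lfloor(n+1)x\rfloor\quad(n\ge0).$$

**Theorem 2.3.** *Assume* (H0), *one of* (H1) *and* (H2), *and $Nh\to\kappa$.*

1. *Let $\kappa<\infty$, and assume the non-resonance condition*
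$$\lambda(t)/|f'(t)|\notin\{1,2,3,\dots\}\quad\text{for a.e. }t. \tag{2.2}$$
*Set $n(t)=\lfloor\lambda(t)/|f'(t)|\rfloor$. Then*
$$\lim\frac{\mathcal E}{h^2}=\frac16\int_0^T\Big(1-\frac1{(n(t)+1)(n(t)+2)}\Big)dt, \tag{2.3}$$
*and*
$$\|u_{ml}-\bar u\|_2=o(h),\qquad\text{where }\ \bar u(t):=-1+h\,U_{n(t)}(\theta(t)). \tag{2.4}$$

2. *If $\kappa=\infty$, then $\mathcal E/h^2\to T/6$.*

Both $u_{ml}$ and $\bar u$ take values in $-1+h\mathbb Z$. Hence (2.4) implies that they coincide outside a set whose measure tends to zero.

Writing $\{x\}$ for the fractional part, we have $U_n(x)=\lfloor x+\{(n+1)x\}\rfloor$. For $n=0$ this is rounding to the nearest integer. In general, $\bar u$ is a pulse-width modulation of $u_2$ whose sawtooth carrier completes $n+1$ periods each time $u_2$ advances by one level. In Case 1, the limit depends on the systems only through $\kappa$ and $f$.

**Remark 2.4.** Condition (2.2) holds for $\kappa=0$ and, for a given $f$, for all but countably many $\kappa$. It holds for every finite $\kappa$ if $f$ is analytic on $[0,T]$ and not affine.

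As for (H0), every $v\in V$ is the control $u_2$ of the datum $x_0=-\int_0^Te^{-tA}Bv\,dt$. In Case 2 we may therefore take for $u_2$ a fixed nonconstant trigonometric polynomial with $|u_2|<1$. In Case 1 with $\kappa>0$, every $f\in C^1[0,T]$ with $|f|<1$ and $f'\ne0$ a.e. occurs for suitable data. This follows from the density of polynomials and Lemma A.3 with $\ell=\lceil N/2\rceil$.

## 3. Proof of the main results

We begin with the duality. Let $b(x)=\{x\}(1-\{x\})$. This function is 1-Lipschitz, vanishes on $\mathbb Z$, and has maximum $1/4$ and mean $1/6$. For $|u|\le1$ we define the relaxed energy
$$E(u)=\int_0^T(u-u_2)^2+h^2\,b\Big(\frac{u+1}h\Big)\,dt .$$

*Proof of Proposition 2.1.* As a function of $v=B^\top p\in V$,
$$J_{ml}=\int_0^T\big(\mathcal L(v)-u_2v\big)\,dt\ge(1-\|u_2\|_\infty)\|v\|_1-T/2 .$$
Hence there is a minimizer $v^*$. Consider the orthogonal projections onto $V$ of the functions $u-u_2$, where $u$ is measurable and $u\in\partial\mathcal L(v^*)$ a.e. They form a compact convex set. Its support function is the directional derivative of $J_{ml}$ at $v^*$, which is nonnegative. So the set contains $0$, and by (2.1) there is a null control $u^*\in\partial\mathcal L(v^*)$.

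For fixed $y$, the function $u\mapsto(u-y)^2+h^2b((u+1)/h)$ is affine between consecutive levels. On $[-1,1]$ it is therefore at least $\operatorname{dist}(y,\mathcal R)^2$, with equality exactly on $\partial\mathcal L(y)$. By (2.1), every null control with $|u|\le1$ satisfies
$$E(u)+\|v^*-u_2\|_2^2=\int_0^T(u-v^*)^2+h^2b\Big(\frac{u+1}h\Big)dt\ge\int_0^T\operatorname{dist}(v^*,\mathcal R)^2dt,$$
with equality if and only if $u\in\partial\mathcal L(v^*)$ a.e. Thus $u^*$ minimizes $E$ among these controls. In particular, $\|u^*-u_2\|_2^2\le E(u_2)\le Th^2/4$.

If $v^*$ were constant, $u^*$ would stay within $h/2$ of a constant $c$. Then $\|u_2-c\|_2\le h\sqrt T$, which is excluded. So $v^*$ is analytic and nonconstant, and it meets the break points of $\mathcal L$ finitely many times in $[0,T]$.

It follows that $u^*=\mathcal L'(v^*)$ a.e., and that $u^*$ is the only minimizer of $E$. By the continuity of $v^*$, it switches only between consecutive levels. Finally, $E(u)=\|u\|_2^2-\|u_2\|_2^2$ for every $\mathcal R$-valued null control. This gives the remaining claims. ∎

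The proof also shows that
$$\mathcal E\le E(u)\quad\text{for every null control with }|u|\le1. \tag{3.1}$$

Near a time where $f'\ne0$, the control $u_2$ looks like a ramp. This leads to a periodic problem: find the integer-valued function closest to $x$ in $L^2(0,1)$ whose error has no harmonics of order at most $n$. The next lemma gives the solution $U_n$ and its Lagrange multiplier $\tau_n$.

**Lemma 3.1.** *Let $n\ge0$ and $w_n(x)=U_n(x)-x$.*

1. *The function $w_n$ is 1-periodic, $|w_n|\le1$, its Fourier coefficients of order $|k|\le n$ vanish, and $\int_0^1w_n^2=e_n$.*
2. *There is a real, odd, 1-periodic trigonometric polynomial $\tau_n$ of degree at most $n$ such that $|\tau_n|\le1$, and $|w_n-\tau_n|<1/2$ except at finitely many points of each period.*

*Proof.* Let $\psi(x)=\{x\}-\frac12=-\sum_{k\ge1}\frac{\sin2\pi kx}{\pi k}$. Then
$$w_n(x)=\psi((n+1)x)-\psi((n+2)x).$$
Each term has mean square $1/12$. Since $n+1$ and $n+2$ are coprime, Parseval's identity gives $\frac1{12(n+1)(n+2)}$ for their scalar product (Franel's integral). This proves the first part.

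For the second part, consider the entire function
$$\omega(z)=\frac{\sin\pi(n+1)z}{\sin\pi z}\cdot\frac{\sin\pi(n+2)z}{\sin\pi z}.$$
Expanding both factors as geometric sums shows that $\omega$ is a combination of $\cos\pi z,\cos3\pi z,\dots,\cos(2n+1)\pi z$ with positive coefficients. Hence $\omega(z+1)=-\omega(z)$, and
$$|\omega(x)|\le\omega(0)\le\omega(iy)\qquad(x,y\in\mathbb R). \tag{3.2}$$
The zeros of $\omega$ in the strip $0\le\operatorname{Re}z\le1$ are simple. They form the set
$$Z=\Big\{\frac j{n+1}:1\le j\le n\Big\}\cup\Big\{\frac j{n+2}:1\le j\le n+1\Big\}.$$
On $(0,1)\setminus Z$ we have $U_n\in\{0,1\}$ and $\operatorname{sign}\omega=(-1)^{U_n}$.

Define
$$\tau_n(x)=\sum_{\xi\in Z}\frac{\pi(\xi-\frac12)}{\omega'(\xi)}\,\frac{\omega(x)}{\sin\pi(\xi-x)},\qquad g(x)=x-\frac12+\tau_n(x).$$
Since $\omega(\xi)=0$, each summand is a real 1-periodic trigonometric polynomial of degree at most $n$. For $x\in(0,1)\setminus Z$, the number $g(x)$ is the sum of the residues in the strip of
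$$F(z)=\frac{\pi(z-\frac12)\,\omega(x)}{\omega(z)\sin\pi(z-x)} .$$
The denominator is 1-periodic and grows exponentially with $|\operatorname{Im}z|$. The residue theorem therefore gives
$$g(x)=\frac1{2\pi}\int_{\mathbb R}\big(F(1+iy)-F(iy)\big)dy=-\frac12\int_{\mathbb R}\frac{\omega(x)}{\omega(iy)}\,\frac{dy}{\sin\pi(x-iy)} .$$
Taking real parts, we obtain
$$g(x)=-\frac12\int_{\mathbb R}\frac{\omega(x)}{\omega(iy)}\cdot\frac{\sin\pi x\,\cosh\pi y}{\sin^2\pi x+\sinh^2\pi y}\,dy. \tag{3.3}$$
The second factor is positive, and the substitution $s=\sinh\pi y$ shows that its integral is $1$. By (3.2), $0<|g(x)|\le\frac12$. Moreover, $g$ has the sign of $-\omega$, which is the sign of $U_n-\frac12$. Hence
$$|w_n-\tau_n|=|U_n-\tfrac12-g|=\tfrac12-|g|<\tfrac12\quad\text{on }(0,1)\setminus Z.$$
The bound $|g|\le\frac12$ gives $|\tau_n|\le1$. Finally, (3.3) gives $g(1-x)=-g(x)$, so $\tau_n$ is odd. ∎

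We now transfer this lemma to the control problem. What matters is which harmonics of the phase $\theta$ the adjoint system can produce. When complex functions occur, $V$ denotes the complexified space.

**Definition 3.2.** Let $k\ge1$ and let $\Omega\subset(0,T)$ be open. For $a\in C_c^\infty(\Omega)$, put $W=a\,e^{2\pi ik\theta}$.

- The harmonic $k$ is *visible* on $\Omega$ if $\operatorname{dist}_{L^2}(W,V)\to0$ for every such $a$.
- It is *invisible* on $\Omega$ if, for every such $a$, there are functions $r$ with $W-r\in V^\perp$ and $\|r\|_2+h\|r\|_\infty\to0$.

**Proposition 3.3.** *Assume* (H0). *Let $\Omega_0,\Omega_1,\dots$ be disjoint open sets, independent of $M$, whose union has full measure in $(0,T)$. Put $n(t)=n$ on $\Omega_n$, and $\Lambda=\int_0^Te_{n(t)}dt$.*

1. *If, for each $n$, the harmonics $1\le k\le n$ are visible on $\Omega_n$, then $\liminf\mathcal E/h^2\ge\Lambda$.*
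2. *If, for each $n$, the harmonics $k>n$ are invisible on $\Omega_n$, then $\limsup\mathcal E/h^2\le\Lambda$.*
3. *If both conditions hold, then so does* (2.4).

*Proof.* Put
$$w(t)=w_{n(t)}(\theta(t)),\qquad\tau(t)=\tau_{n(t)}(\theta(t)),\qquad z=\frac{u_{ml}-u_2}h .$$
We apply Lemma A.1 on each $\Omega_n$ and sum over $n$ by dominated convergence. Since $\int_0^1\tau_nw_n=0$, this gives
$$\int_0^Tw^2\,dt\to\Lambda,\qquad\int_0^T\tau w\,dt\to0. \tag{3.4}$$
Given $\varepsilon>0$, choose finitely many $a_n\in C_c^\infty(\Omega_n;[0,1])$ with $\|1-\sum a_n\|_2\le\varepsilon$.

**Step 1: lower bound.** The function $\sum a_n\tau_n(\theta)$ is within $\varepsilon$ of $\tau$ in $L^2$. Since $\tau_n$ has mean zero and degree at most $n$, visibility shows that the distance of this function to $V$ tends to zero. As $\varepsilon$ is arbitrary, $\operatorname{dist}_{L^2}(\tau,V)\to0$. We know that $z\in V^\perp$ and $\|z\|_2^2\le T/4$, so $\int\tau z\to0$.

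The function $\Delta=z-w=(u_{ml}-\bar u)/h$ is integer-valued. Let $\gamma=1-2|w-\tau|$, which is positive a.e. by Lemma 3.1. Then
$$\Gamma:=(z-\tau)^2-(w-\tau)^2=\Delta^2+2\Delta(w-\tau)\ge\Delta^2-|\Delta|+\gamma|\Delta|\ge0. \tag{3.5}$$
Using (3.4), we get
$$\frac{\mathcal E}{h^2}=\int_0^Tz^2\,dt=\int_0^T\big(\Gamma+w^2-2\tau w+2\tau z\big)dt=\int_0^T\Gamma\,dt+\Lambda+o(1). \tag{3.6}$$
This proves the first assertion.

**Step 2: upper bound.** Let $\tilde w_n$ be a Fejér mean of $w_n$ within $\varepsilon$ of $w_n$ in $L^2(0,1)$. It is bounded by $1$ and contains only frequencies $|k|>n$. Put $\tilde w=\sum a_n\tilde w_n(\theta)$. Then $|\tilde w|\le1$ and, by Lemma A.1,
$$\limsup\|\tilde w-w\|_2\le(1+\sqrt T)\,\varepsilon .$$
By invisibility, there are real functions $r$ with $\tilde w-r\in V^\perp$ and $\|r\|_2+h\|r\|_\infty\to0$. Hence $u=u_2+h(\tilde w-r)$ is an exact null control. By (H0), $|u|\le1$ for large $M$.

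Since $\theta+w$ is an integer and $b$ is 1-Lipschitz, (3.1) yields
$$\frac{\mathcal E}{h^2}\le\|\tilde w-r\|_2^2+\int_0^Tb(\theta+\tilde w-r)\,dt\le\|\tilde w-r\|_2^2+\|\tilde w-r-w\|_1 .$$
We let $M\to\infty$, use (3.4), and then let $\varepsilon\to0$.

**Step 3: shape of the control.** If both conditions hold, (3.6) and Step 2 give $\int\Gamma\to0$. Let $0<\delta\le\frac12$. By (3.5), $\Gamma\ge\Delta^2/2$ where $|\Delta|\ge2$, and $\Gamma\ge\gamma$ where $|\Delta|=1$. Therefore
$$\Delta^2\le\Gamma/\delta+\mathbf 1_{\{\gamma<\delta\}} .$$
By Lemma A.1,
$$\limsup\|\Delta\|_2^2\le\sum_n|\Omega_n|\cdot\big|\{x\in(0,1):1-2|w_n(x)-\tau_n(x)|<\delta\}\big| .$$
The right-hand side tends to $0$ with $\delta$, by Lemma 3.1 and dominated convergence. This is (2.4). ∎

*Proof of Theorem 2.2.*

**Step 1: the general bounds.** The lower bound is Proposition 3.3(1) with $\Omega_0=(0,T)$, for which the hypothesis is empty. For the upper bound, (3.1) and Lemma A.1 give
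$$\mathcal E/h^2\le E(u_2)/h^2=\int_0^Tb(\theta)\,dt\to T/6 .$$

**Step 2: small dimension.** By Proposition 3.3(2), it suffices to show that every harmonic is invisible on $\Omega_0=\{f''\ne0\}$. Let $W=ae^{2\pi ik\theta}$ with $a\in C_c^\infty(\Omega_0)$.

Van der Corput's lemma [12, Ch. VIII, §1] states that
$$\Big|\int_Jae^{i\Phi}dt\Big|\le C\big(\min_J|\Phi''|\big)^{-1/2}\big(\|a\|_\infty+\|a'\|_1\big)$$
for a smooth real phase $\Phi$ on a compact interval $J$. We cover the support of $a$ by finitely many disjoint compact intervals in $\Omega_0$, and take $\Phi=2\pi k\theta-\xi t$. This shows that $\widehat W(\xi)=\int We^{-i\xi t}dt$ satisfies $\|\widehat W\|_\infty\le C\sqrt h$.

Let $\chi(t)=\min(t,T-t)$. By Lemma A.4,
$$\Big|\int_0^TWv\,dt\Big|\le C\sqrt{Nh}\,\|\chi v\|_2\qquad(v\in V).$$
The Riesz theorem provides $v_0\in V$ with $W-\chi^2v_0\in V^\perp$ and $\|\chi v_0\|_2\le C\sqrt{Nh}$. Put $r=\chi^2v_0$. Using Lemma A.4 again,
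$$\|r\|_2+h\|r\|_\infty\le C(1+h\sqrt N)\sqrt{Nh}\to0 .\qquad∎$$

**Remark 3.4.** The condition on $f''$ cannot be omitted for arbitrary dynamics. Take $T=1$, $N=4$, a matrix $A$ with characteristic polynomial $s^2(s^2+4\pi^2/h^2)$, and $u_2=t-\frac12$. Then $\tau_1(\theta)\in V$. So (3.6) holds with $n(t)\equiv1$, and $\liminf\mathcal E/h^2\ge5/36$.

*Proof of Theorem 2.3.* We claim that, for every $k\ge1$,
$$k\text{ is visible on }\{k|f'|<\lambda\}\text{ and invisible on }\{k|f'|>\lambda\}. \tag{3.7}$$
Let $W=ae^{2\pi ik\theta}$, with $a$ smooth and compactly supported in one of these two sets.

**Step 1: harmonic dynamics.** In the variable $s=2\pi t/T$, the function $W$ has the form required in Lemma A.2, with $|\phi'|=kT|f'|$. Also $mh\to\kappa/2=T\lambda$.

If $k|f'|<\lambda$ on the support of $a$, choose $c$ with $\max|\phi'|<c<\kappa/2$. For large $M$ we have $c/h\le m$. The polynomial $S$ of Lemma A.2(1) then lies in $V$, and $\|W-S\|_\infty\to0$.

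If $k|f'|>\lambda$ on the support of $a$, choose $c$ with $\kappa/2<c<\min|\phi'|$. For large $M$, Lemma A.2(2) gives $W-S\in V^\perp$ with $\|S\|_\infty\to0$.

**Step 2: slow dynamics, visible harmonics.** Put $t=\frac T2(1-\cos s)$ for $0<s<\pi$, so that $dt/ds=\frac T2\sin s=\sqrt{t(T-t)}$. Both the even and the odd $2\pi$-periodic extension of $W$ in the variable $s$ have the form required in Lemma A.2, with
$$|\phi'|=2\pi k|f'(t)|\sqrt{t(T-t)} .$$

Suppose that $k|f'|<\lambda$, that is $|\phi'|<\kappa$, on the support of $a$. Then $\kappa>0$, so $N\to\infty$ and $\varrho(A)=o(N)$. Choose $c$ and $\varepsilon\in(0,1)$ with $\max|\phi'|<c<(1-\varepsilon)\kappa$.

We apply Lemma A.2(1) to the even extension. An even trigonometric polynomial in $s$ is an algebraic polynomial in $t$ of the same degree. We thus obtain polynomials $q$ of degree at most $c/h$ with $\|W-q\|_\infty\to0$. With $\ell=\lceil\varepsilon N\rceil$, we have $c/h<N-\ell$ for large $M$. By Lemma A.3(1), the uniform distance from $q$ to $V$ tends to zero.

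**Step 3: slow dynamics, invisible harmonics.** Suppose now that $|\phi'|>\kappa$ on the support of $a$. Choose $c$ and $\varepsilon>0$ with $\kappa+\varepsilon<c<\min|\phi'|$, and let $\ell=\lceil\varepsilon/h\rceil$. Lemma A.2(2), applied to the odd extension, gives an odd $S$ with $\|S\|_\infty\to0$.

Let $q$ be a polynomial of degree less than $N+\ell$. Then $q(t(s))\sin s$ is an odd trigonometric polynomial of degree at most $N+\ell$, which is at most $c/h$ for large $M$. Its product with $W-S$ is even and has mean zero. The integral of this product over $(0,\pi)$ therefore vanishes. Returning to the variable $t$, we find
$$\Big|\int_0^TWq\,dt\Big|\le\|S\|_\infty\|q\|_1 .$$

We have $N=O(\ell)$ and $\varrho(A)=o(\ell)$. By Lemma A.3(2), each $v\in V$ is within $\eta\|v\|_1$ of such a polynomial in $L^1$, with $\eta\to0$. Hence
$$\Big|\int_0^TWv\,dt\Big|\le\big(\eta\|a\|_\infty+(1+\eta)\|S\|_\infty\big)\|v\|_1\qquad(v\in V).$$
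The Hahn–Banach theorem gives $r$ with $W-r\in V^\perp$ and $\|r\|_\infty\to0$. This completes the proof of (3.7).

**Step 4: conclusion.** If $\kappa<\infty$, let
$$\Omega_0=\{\lambda<|f'|\},\qquad\Omega_n=\{n|f'|<\lambda<(n+1)|f'|\}\quad(n\ge1).$$
By (H0) and (2.2), these disjoint open sets cover almost all of $(0,T)$. By (3.7), both hypotheses of Proposition 3.3 hold, and (2.3) and (2.4) follow.

If $\kappa=\infty$, every harmonic is visible on $(0,T)$. Taking $\Omega_n=(0,T)$ for a single $n$ gives $\liminf\mathcal E/h^2\ge Te_n$. We let $n\to\infty$ and use the upper bound of Theorem 2.2. ∎

## 4. Structural properties of the optimal controls

### 4.1. Number of switches

The number of switches of $u_{ml}$ is left undetermined in [3, Section 6]. Formula (2.4) gives a lower bound.

**Proposition 4.1.** *Under the assumptions of Theorem 2.3(1), the number $K$ of switches of $u_{ml}$ satisfies*
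$$\liminf hK\ge\int_0^T\big(2n(t)+1\big)|f'(t)|\,dt .$$

*Proof.* Let $J\subset\Omega_n$ be a compact interval. For large $M$, $\theta$ is strictly monotone on $J$ and $|\theta'|\le C/h$ there. So $J$ contains $h^{-1}(\int_J|f'|+o(1))$ disjoint cells, in each of which $\theta$ runs from one integer to the next.

Each cell splits into $2n+2$ intervals on which $\bar u$ alternates between two values. These intervals have length at least $ch$, with $c>0$ depending only on $n$ and $C$. If $u_{ml}$ has fewer than $2n+1$ switches in a cell, it differs from $\bar u$ a.e. on one of them. By (2.4), this happens in only $o(1/h)$ cells.

We conclude by summing over finitely many disjoint intervals $J$ and exhausting the sets $\Omega_n$. ∎

### 4.2. The least distortion in harmonic elimination

Fix $0<\alpha<1$ and let $m\ge1$. Consider the $\mathcal R$-valued functions $u$ on $(0,2\pi)$ whose Fourier sum of order $m$ equals $\alpha\sin t$. Their total harmonic distortion is $\|u-\alpha\sin t\|_2/\|\alpha\sin t\|_2$. Denote its minimum by $\mathrm{THD}(M,m)$.

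**Theorem 4.2.** *If $M\to\infty$ and $m/(\pi\alpha M)\to\nu\in[0,\infty]$, then*
$$\frac{\alpha^2}{h^2}\,\mathrm{THD}(M,m)^2\longrightarrow\frac16+\frac4{3\pi}\sum_{k=1}^\infty\frac{\arcsin\big(\min(1,\nu/k)\big)}{k(k+1)(k+2)} .$$

*Proof.* We are in Case 2, with $T=2\pi$ and $u_2=f=\alpha\sin t$. By Proposition 2.1, $\mathrm{THD}^2=\mathcal E/(\pi\alpha^2)$.

For finite $\nu$ we have $\lambda=\alpha\nu$. Condition (2.2) holds, and $n(t)=\lfloor\nu/|\cos t|\rfloor$. The set $\{n(t)\ge k\}$ has measure $4\arcsin(\min(1,\nu/k))$. Since
$$e_0=\frac1{12},\qquad e_k-e_{k-1}=\frac1{3k(k+1)(k+2)},$$
the result follows from (2.3). For $\nu=\infty$ the right-hand side equals $1/3$, and Theorem 2.3(2) applies. ∎

Thus eliminating the first $o(M)$ harmonics costs nothing at leading order, while eliminating a number proportional to $M$ always increases the distortion. The increase is asymptotically at most a factor $\sqrt2$.

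## 5. Conclusions and open problems

For equally spaced levels and under (H0), the excess energy of the multilevel control is of exact order $h^2$, and the dynamics affects its leading constant by at most a factor of two. For slow and harmonic dynamics, we have computed this constant under the non-resonance condition (2.2). When $N/M$ has a finite limit, we have also identified the control. The following questions are not settled here.

1. **Exact number of switches.** Estimate (2.4) does not exclude additional pulses of width $o(h)$. We therefore do not know when equality holds in Proposition 4.1.

2. **Other spectra.** Theorem 2.3 does not cover general spectra of size $1/h$. An important example is three-phase modulation, where harmonics divisible by three are left free. A harmonic of $\theta$ may then be neither visible nor invisible, and a different periodic problem is needed.

3. **Resonances and remainders.** Our argument gives no rate of convergence in (2.3). It also does not identify the limit when (2.2) fails on a set of positive measure.

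## Appendix A. Technical results

The first lemma says that the phase $\theta$ is equidistributed modulo one.

**Lemma A.1.** *Assume* (H0). *If $F$ is a bounded 1-periodic Borel function and $a\in L^1(0,T)$, then*
$$\int_0^TaF(\theta)\,dt\to\int_0^Ta\,dt\int_0^1F\,dx .$$

*Proof.* The open set $\{f'\ne0\}$ has full measure. By density and linearity, we may assume that $a$ is continuous and supported in the interior of a compact interval on which $f'\neq0$. For large $M$, the substitution $y=u_2(t)$ turns the integral into $\int a_M(y)F((y+1)/h)\,dy$. Here $a_M=(a/|u_2'|)\circ u_2^{-1}$ converges in $L^1(\mathbb R)$, and $\int a_M=\int a$. The functions $F((y+1)/h)$ converge weakly-$*$ to the mean of $F$, and the claim follows. ∎

The second lemma is a standard fact about Fourier multipliers acting on oscillating functions.

**Lemma A.2.** *Let $W=ae^{i\phi_h/h}$ on $\mathbb R/2\pi\mathbb Z$. Assume that $a$ is continuous, and that the real phases $\phi_h$ converge to $\phi$ in $C^1$ on a neighbourhood of $\operatorname{supp}a$. Let $c>0$.*

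1. *If $|\phi'|<c$ on $\operatorname{supp}a$, there are trigonometric polynomials $S$ of degree at most $c/h$ with $\|W-S\|_\infty\to0$.*
2. *If $|\phi'|>c$ on $\operatorname{supp}a$, there are trigonometric polynomials $S$ with $\|S\|_\infty\to0$ such that the Fourier coefficients of $W-S$ vanish up to order $c/h$.*

*If $W$ is even or odd, $S$ has the same parity.*

*Proof.* Choose an even $\zeta\in C_c^\infty(\mathbb R)$ as follows. In the first case, $\zeta$ is supported in $(-c,c)$ and equals $1$ on $\phi'(\operatorname{supp}a)$. In the second, $\zeta$ equals $1$ on $[-c,c]$ and vanishes on $\phi'(\operatorname{supp}a)$.

Write $\zeta(\xi)=\int\check\zeta(y)e^{iy\xi}dy$, with $\check\zeta$ even and integrable, and set
$$S(s)=\int_{\mathbb R}\check\zeta(y)\,W(s+hy)\,dy .$$
This multiplies the $l$-th Fourier coefficient of $W$ by $\zeta(hl)$ and preserves parity. For each fixed $y$, $W(s+hy)-e^{iy\phi'(s)}W(s)\to0$ uniformly in $s$, the second term being read as $0$ outside $\operatorname{supp}a$. By dominated convergence, $\|S-\zeta(\phi')W\|_\infty\to0$. Both assertions follow. ∎

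The third lemma shows that the observations of any slow system are close to polynomials, and conversely.

**Lemma A.3.** *Let $\ell\to\infty$ be integers with $N=O(\ell)$ and $\varrho(A)=o(\ell)$. Let $\|\cdot\|$ be the norm of $L^1(0,T)$, $L^\infty(0,T)$ or $C^1[0,T]$. There are numbers $\eta\to0$ such that:*

1. *every polynomial $q$ of degree less than $N-\ell$ is within $\eta\|q\|$ of an element of $V$;*
2. *every $v\in V$ is within $\eta\|v\|$ of a polynomial of degree less than $N+\ell$.*

*Proof.* Let $D=d/dt$ and $Ig(t)=\int_0^tg$. In each of the three norms, $\|I^j\|\le C_T^j/j!$ for some constant $C_T$. Let $\mu_1,\dots,\mu_N$ be the eigenvalues of $A$, write $\varrho=\varrho(A)$, and put
$$G=\prod_{i=1}^N(1+\mu_iI).$$
By the Neumann series, $G$ is invertible, and
$$G^{\pm1}=\sum_{j\ge0}g_j^\pm I^j,\qquad|g_j^\pm|\le\binom{N+j-1}j\varrho^j\le2^{N+j}\varrho^j .$$
Let $G^\pm_\ell$ be the sums over $j\le\ell$. They raise the degree of a polynomial by at most $\ell$. For every $R\ge1$,
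$$\|G^{\pm1}\|\le2^Ne^{2C_T\varrho},\qquad\|G^{\pm1}-G_\ell^\pm\|\le2^NR^{-\ell}e^{2C_T\varrho R}.$$
Let $\eta=4^NR^{-\ell}e^{2C_T\varrho(R+1)}$ be the product of these two bounds. If $R$ is fixed and large enough, then $\eta\to0$.

By the Cayley–Hamilton theorem, $D^NGv=\prod_i(D+\mu_i)v=0$ for $v\in V$. Since $\dim V=N$, the operator $G$ maps $V$ onto the polynomials of degree less than $N$.

For the first assertion, take $v=G^{-1}G_\ell^+q\in V$. Then $q-v=G^{-1}(G-G^+_\ell)q$. For the second, take $q=G_\ell^-Gv$. Then $v-q=(G^{-1}-G_\ell^-)Gv$. ∎

The last lemma holds for any spectrum. Its first inequality is a known pointwise Nikolskii inequality for exponential sums; see [7, Theorem 7.1] and the references there. We derive both inequalities from Kronecker's observation that such sums generate Hankel kernels of finite rank.

**Lemma A.4.** *Let $\chi(t)=\min(t,T-t)$ and $v\in V$. Let $W$ be bounded and supported in $[2\delta,T-2\delta]$, where $0<\delta<T/4$. Then*
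$$\|\chi^2v\|_\infty\le2\sqrt{TN}\,\|\chi v\|_2,\qquad\Big|\int_0^TWv\,dt\Big|\le\delta^{-3/2}\sqrt N\,\|\widehat W\|_\infty\|\chi v\|_2 .$$

*Proof.* The kernel $v(t+s)=B^\top e^{(T-t)A^\top}e^{-sA^\top}p_T$ has rank at most $N$ on any rectangle. Its trace norm is therefore at most $\sqrt N$ times its $L^2$ norm.

Fix $t\in(0,T)$ and let $d=\chi(t)/2$. The kernel $v(t+s-s')$ on $(0,d)^2$ also has rank at most $N$, and its trace is $d\,v(t)$. Its squared $L^2$ norm is at most
$$d\int_{t-d}^{t+d}|v|^2\le d^{-1}\|\chi v\|_2^2 .$$
Hence $d^{3/2}|v(t)|\le\sqrt N\|\chi v\|_2$, which gives the first inequality.

For the second, the condition on the support of $W$ gives
$$\delta\int_0^TWv\,dt=\int_0^\delta\!\!\int_\delta^{T-2\delta}W(t+s)\,v(t+s)\,dt\,ds .$$
On this rectangle, the kernel $v(t+s)$ has trace norm at most $\sqrt{N/\delta}\,\|\chi v\|_2$. By Plancherel's theorem, the kernel $W(t+s)$ has operator norm at most $\|\widehat W\|_\infty$. The double integral is bounded by the product of these two norms. ∎

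## References

[1] W. R. Bennett, Spectra of quantized signals. *Bell System Tech. J.* 27 (1948), 446–472.

[2] U. Biccari, C. Esteve-Yagüe and D. J. Oroya-Villalta, Multilevel selective harmonic modulation via optimal control. arXiv:2103.10266.

[3] U. Biccari and E. Zuazua, Multilevel control by duality. arXiv:2109.02346.

[4] U. Biccari and E. Zuazua, Multilevel selective harmonic modulation by duality. arXiv:2112.10443.

[5] C. Clason and K. Kunisch, Multi-bang control of elliptic systems. *Ann. Inst. H. Poincaré Anal. Non Linéaire* 31 (2014), 1109–1130.

[6] O. Dordevic, M. Jones and E. Levi, Analytical formula for leg voltage THD of a PWM multilevel inverter. *IET Conference on Power Electronics, Machines and Drives*, 2014.

[7] T. Erdélyi, Inequalities for exponential sums. arXiv:1602.02315.

[8] M. G. Krein and A. A. Nudel'man, *The Markov Moment Problem and Extremal Problems*. American Mathematical Society, 1977.

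[9] S. Mohan and B. Bhikkaji, A linear programming approach for designing multilevel PWM waveforms. arXiv:1712.09786.

[10] G. Pagès and B. Wilbertz, Sharp rate for the dual quantization problem. *Séminaire de Probabilités XLIX*, Springer, 2018.

[11] A. Ruderman, About voltage total harmonic distortion for single- and three-phase multilevel inverters. *IEEE Trans. Ind. Electron.* 62 (2015), doi:10.1109/TIE.2014.2341557.

[12] E. M. Stein, *Harmonic Analysis: Real-Variable Methods, Orthogonality, and Oscillatory Integrals*. Princeton University Press, 1993.

[13] J. D. Vaaler, Some extremal functions in Fourier analysis. *Bull. Amer. Math. Soc.* 12 (1985), 183–216.
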